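\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{times}

\title{A Short Proof That the Graves-Lai Problem for Combinatorial Semi-Bandits Is Solvable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\poly}{\textbf{poly}}

\begin{document}
\maketitle

\begin{abstract}
Cuvelier, Combes and Gourdin showed that the Graves-Lai optimization problem for Gaussian combinatorial semi-bandits can be solved in polynomial time, given algorithms for linear and budgeted linear maximization. We give a short, elementary proof of both the exact and the approximate version of their theorem. Our algorithm updates two counters per item, and its analysis rests on expanding one sum of squares. No description of the convex hull of the decision set is required.
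\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner plays decisions $x$ from a set $\cX \subset \{0,1\}^d$ and sees a noisy reward for each item of the chosen decision. The best achievable asymptotic regret is given by a convex program, the Graves-Lai problem~\cite{graves1997,combes2015}, and algorithms such as OSSB attain it by solving this program repeatedly~\cite{combes2017}. The program has one variable and one constraint per decision, so its size is usually exponential in $d$.

Cuvelier, Combes and Gourdin~\cite[Theorem 3]{ccg} showed that it can nevertheless be solved in polynomial time. Their algorithm, GLPG, uses a compact description of the convex hull of $\cX$ to reduce the number of variables. It replaces the constraints by a penalty and runs subgradient descent, where each projection is in general a further convex program. It then rescales the result to make it feasible, and decomposes it into decisions. We know of no other proof of their theorem. Related programs from pure exploration have been treated with the ellipsoid method~\cite{chen2017} and with a perturbed Frank-Wolfe method~\cite{tzeng2023}.

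{\bf Our contribution} We prove the same guarantee with a different algorithm, which consists of a single loop on integer counters. Its output is, up to a constant factor, the number of times it has selected each decision. There is no penalty, no projection onto a polytope and no decomposition. The proof invokes no outside result: in particular, it uses no convex solver, duality theorem or regret bound. It also removes the assumption that the convex hull has a compact description, which fails for some matroids even if auxiliary variables are allowed~\cite{rothvoss2013}.

The method draws on known ideas. Switching between steps on violated constraints and steps on the objective is due to Polyak~\cite{polyak1967}; see~\cite{alkousa2025} for variational inequalities and~\cite{garber2022} for a related use of separation oracles. Counting the constraint steps is a known way to recover dual variables~\cite[Theorem 2]{bayandina2017}. Our first counter is a virtual queue, analyzed through a quadratic potential as in~\cite{neely2010}. The closest algorithm is that of Asgari and Neely~\cite{asgari2023}, who couple such a queue to a linear optimization oracle. They keep one multiplier per constraint, which here would mean $|\cX|$ multipliers. Working with reciprocals of sample sizes is classical in survey design~\cite{kokan1967}. Finally, the feasible point of Step~0 and the enumeration of budgets in Step~1 come from~\cite{ccg}, and we prove what we need about both.

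Section~\ref{sec:model} fixes the notation and Section~\ref{sec:gl} recalls the Graves-Lai problem. Section~\ref{sec:main} gives the theorem, the algorithm and the steps of the analysis, and Section~\ref{sec:conclusion} concludes. The four propositions are proved in the appendix.

\section{Model}\label{sec:model}

\subsection{Combinatorial Semi-Bandits}

The rewards of the $d$ items are independent Gaussian variables with variance $1/2$ and mean vector $\theta$. Playing $x \in \cX$ reveals the rewards of the items $i$ with $x_i = 1$ and earns their sum. A decision is optimal if it maximizes $\theta^\top x$. We fix an optimal decision $x^\star$, and write $\Delta_x = \theta^\top x^\star - \theta^\top x$ for the gap of $x$. We denote by $\cI$ the set of items that belong to no optimal decision.

\subsection{Optimization Problems}

We access $\cX$ only through two problems, where $c,u \in \NN^d$ and $s > 0$:
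\begin{itemize}
\item \emph{Linear Maximization.} Maximize $c^\top x$ over $x \in \cX$. \hfill $(P_{LM})$
\item \emph{Budgeted Linear Maximization.} Do the same subject to $u^\top x \ge s$. \hfill $(P_{BLM})$
\end{itemize}
For a rational $\varepsilon \in (0,1]$, an \emph{$\varepsilon$-solution} is a feasible $x$ whose value is at least $\varepsilon$ times the maximum.\footnote{As in the proofs of~\cite{ccg}, the objective $c$ may have zero entries. This costs nothing. If $\varepsilon$ has denominator $q$ and $\tilde x$ is an $\varepsilon$-solution for the objective $(qd+1)c + \indic$, then $c^\top \tilde x - \varepsilon c^\top x > -1/q$ for all feasible $x$. The left side is a multiple of $1/q$, so it is nonnegative.} Exact or approximate algorithms for $m$-sets, paths, matroids and matchings are given in~\cite{aescb}.

\section{Graves-Lai Formulation}\label{sec:gl}

For weights $\alpha \in \RR_+^{\cX}$, let $w_i(\alpha) = \sum_{y \in \cX} y_i \alpha_y$ be the total weight of item $i$. The Graves-Lai problem is
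\begin{equation}
\underset{\alpha \in \RR_+^{\cX}}{\text{minimize}} \;\; \sum_{x \in \cX} \alpha_x \Delta_x
\quad \text{subject to} \quad
\sum_{i \in \cI} \frac{x_i}{w_i(\alpha)} \le \Delta_x^2 \;\; \forall x \in \cX. \tag{$P_{GL}$}
\end{equation}
Let $C(\theta)$ be its value. Over $T$ rounds, uniformly good algorithms have regret at least $(C(\theta) - o(1)) \ln T$, and this rate can be attained by solving $P_{GL}$ for estimates of $\theta$~\cite{graves1997,combes2015,combes2017}. These facts motivate the problem, but we do not use them. From now on $\theta$ is a known input.

\section{Main Result}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Covering]\label{as:cover}
Every item $i$ belongs to some decision $x^i \in \cX$.
\end{assumption}
\begin{assumption}[Integrality]\label{as:int}
The vector $\theta$ lies in $\NN^d$.
\end{assumption}
\begin{assumption}[Linear Maximization]\label{as:lm}
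A maximizer of $P_{LM}$ can be found in time $\poly(d)$.
\end{assumption}
\begin{assumption}[Budgeted Linear Maximization]\label{as:blm}
For a fixed $\varepsilon \in (0,1]$, an $\varepsilon$-solution of $P_{BLM}$ can be found in time $\poly(d,\|u\|_\infty)$.
\end{assumption}

These are Assumptions 1--5 of~\cite{ccg}, with exact budgeted maximization written as the case $\varepsilon = 1$. We do not need their Assumption 6, on the convex hull of $\cX$.

\subsection{Main Result}

We call our algorithm GLTC (Graves-Lai with Two Counters). It is given in Figure~\ref{fig:algo}.

\begin{theorem}\label{th:main}
Let $\delta > 0$. Under Assumptions~\ref{as:cover}--\ref{as:blm}, GLTC runs in time $\poly(d,1/\delta,\|\theta\|_\infty)$ and lists the nonzero entries of a vector $\alpha \in \RR_+^{\cX}$ such that
$$
\sum_{x \in \cX} \alpha_x \Delta_x \le \frac{1}{\varepsilon} C(\theta) + \delta
\quad \text{and} \quad
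\sum_{i \in \cI} \frac{x_i}{w_i(\alpha)} \le \Delta_x^2 \;\; \forall x \in \cX.
$$
In particular, if $P_{BLM}$ is solved exactly, the cost of $\alpha$ is at most $C(\theta) + \delta$.
\end{theorem}

This is the guarantee that~\cite[Theorem 3]{ccg} states for GLPG, in both of its versions. The running time is written there as $\poly(d,\delta,\|\theta\|_\infty)$, and the iteration count of GLPG shows that a polynomial in $1/\delta$ is meant.

\subsection{Step 0: Preliminary Bounds}

The gaps are integers, and $\Delta_x \ge 1$ whenever $x$ contains an item of $\cI$. Hence $i \in \cI$ if and only if adding $1$ to $\theta_i$ leaves $\max_x \theta^\top x$ unchanged, so $d+1$ calls to $P_{LM}$ give $x^\star$ and $\cI$. If $\cI$ is empty, we output $\alpha = 0$. Otherwise $\theta \ne 0$, and
$$
D = d \|\theta\|_\infty
$$
is an upper bound on $d$, on $\theta^\top x^\star$ and on every gap.

Add weight $d$ to $x^i$ for each $i \in \cI$. The left side of each constraint is then at most $1$, and it is $0$ if $x$ contains no item of $\cI$. These weights are therefore feasible, and $C(\theta) \le d^2 D \le D^3$.

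For the analysis, fix an optimal solution $\alpha^\star$. It exists by compactness, since the weights of optimal decisions play no role in $P_{GL}$. Let $v^\star_i = 1/w_i(\alpha^\star)$ for $i \in \cI$, and $v_i^\star = 0$ otherwise. Then
\begin{equation}\label{eq:star}
x^\top v^\star \le \Delta_x^2 \;\; \forall x \in \cX
\qquad \text{and} \qquad
D^{-3} \le v^\star_i \le D^2 \;\; \forall i \in \cI.
\end{equation}
The first inequality is the feasibility of $\alpha^\star$, and taking $x = x^i$ gives $v_i^\star \le D^2$. The lower bound holds because decisions containing $i$ have gap at least $1$, so that $w_i(\alpha^\star) \le C(\theta) \le D^3$.

\subsection{Step 1: Finding Violated Constraints}

The algorithm keeps two numbers for each item $i \in \cI$. The \emph{variance} $v_i$ is its current guess for $v_i^\star$, and the \emph{price} $p_i$ is the regret it is willing to pay for one sample of $i$. It compares them with the gaps using two tests.

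\begin{proposition}\label{prop:tests}
Let $p,v \in \RR_+^d$ be rational. With at most $D+2$ calls to the algorithms of Assumptions~\ref{as:lm} and~\ref{as:blm}, one can perform both of the following tests.
\begin{itemize}
\item[(A)] Find $y \in \cX$ with $y^\top p > \Delta_y$, or certify that $y^\top p \le \Delta_y$ for all $y \in \cX$.
\item[(B)] Find $x \in \cX$ with $x^\top v > \Delta_x^2$, or certify that $\varepsilon\, x^\top v \le \Delta_x^2$ for all $x \in \cX$.
\end{itemize}
\end{proposition}

\subsection{Step 2: Updating the Counters}

GLTC makes three kinds of moves. It \emph{plays} a decision whose price exceeds its gap, which lowers the prices of its items. It \emph{tightens} variances that violate a constraint. When neither move is found, it \emph{requests} about $k/v_i$ samples of each item $i$, where $k$ is a large integer. Requested samples are added to $Np_i$, which acts as a backlog. A request also raises the variances, by a gradient step on the total price $k\sum_{i \in \cI} p_i/v_i$.

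\begin{figure}[ht]
\begin{mdframed}
{\bf Inputs}: $\theta$, $\varepsilon$, $\delta$.

{\bf Parameters}: $k = \lceil 6D^5/(\varepsilon\delta) \rceil$ and $N = k^2 D^{12}$.

\medskip
Start with $p_i = D$ and $v_i = D^{-3}$ for $i \in \cI$. The vectors $p,v,a,b$ are always zero outside $\cI$.

\medskip
Repeat the update $(p,v) \leftarrow (p + a/N,\; v + b/N)$, where $a_i$ and $b_i$ for $i \in \cI$ are given by the first rule that applies:
\begin{enumerate}
\item \emph{Play.} If test (A) finds $y$, record $y$ and take
$$ a_i = -y_i \indic\{p_i > 0\}, \qquad b_i = 0. $$
\item \emph{Tighten.} If test (B) finds $x$, take
$$ a_i = 0, \qquad b_i = -x_i \indic\{v_i > D^{-3}\}. $$
\item \emph{Request.} Stop if $N$ requests have already been made. Otherwise take
$$ a_i = \lceil k/v_i \rceil, \qquad b_i = \lfloor k p_i/v_i^2 \rfloor. $$
\end{enumerate}

{\bf Output}: $\alpha_y = n_y/(\varepsilon k N)$, where $n_y$ is the number of times $y$ was recorded.
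\end{mdframed}
\caption{\label{fig:algo} The GLTC Algorithm.}
\end{figure}

For $i \in \cI$, the counters $Np_i$ and $N(v_i - D^{-3})$ remain nonnegative integers, and $Nv_i$ is an integer too. Whenever the third rule is reached, including at the stop, the tests have certified that
\begin{equation}\label{eq:cert}
x^\top p \le \Delta_x \quad \text{and} \quad \varepsilon\, x^\top v \le \Delta_x^2 \qquad \forall x \in \cX.
\end{equation}
Taking $x = x^i$ shows that $p_i \le D$ at these times. Since $v_i \ge D^{-3}$, every request satisfies
\begin{equation}\label{eq:size}
0 \le a_i, b_i \le kD^7.
\end{equation}

\begin{proposition}\label{prop:time}
GLTC stops after at most $4kD^8N$ moves, and it runs in time $\poly(d,1/\delta,\|\theta\|_\infty)$.
\end{proposition}

\subsection{Step 3: Checking the Output}

The output is feasible because the recorded decisions supply all the requested samples.

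\begin{proposition}\label{prop:feasible}
The output of GLTC satisfies every constraint of $P_{GL}$.
\end{proposition}

Its cost is controlled by a potential, which is essentially the squared distance from $(p,v)$ to $(0,v^\star)$. Playing $y$ lowers the potential by at least $\Delta_y$, tightening does not raise it, and a request raises it by little more than $kC(\theta)$.

\begin{proposition}\label{prop:cost}
The output of GLTC has cost at most $C(\theta)/\varepsilon + \delta$.
\end{proposition}

Propositions~\ref{prop:time}, \ref{prop:feasible} and~\ref{prop:cost} together are Theorem~\ref{th:main}.

\section{Conclusion}\label{sec:conclusion}

Two counters per item suffice to solve the Graves-Lai problem in polynomial time, exactly as accurately as in~\cite{ccg} and under fewer assumptions. We chose the parameters to keep the proof short. Our bound on the number of moves has higher degree in $d$ and $\|\theta\|_\infty$ than the iteration count of GLPG, and we make no claim about practical speed.

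\begin{thebibliography}{99}

\bibitem{alkousa2025} M.~S. Alkousa, B.~A. Alashqar, F.~S. Stonyakin, T.~Nabhani and S.~S. Ablaev. Mirror descent methods with weighting scheme for outputs for constrained variational inequality problems. arXiv:2501.04034, 2025.

\bibitem{asgari2023} K.~Asgari and M.~J. Neely. Nonsmooth projection-free optimization with functional constraints. arXiv:2311.11180, 2023.

\bibitem{bayandina2017} A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin and A.~Titov. Mirror descent and convex optimization problems with non-smooth inequality constraints. arXiv:1710.06612, 2017.

\bibitem{chen2017} L.~Chen, A.~Gupta, J.~Li, M.~Qiao and R.~Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. In \emph{COLT}, 2017.

\bibitem{combes2017} R.~Combes, S.~Magureanu and A.~Proutiere. Minimal exploration in structured stochastic bandits. In \emph{NIPS}, 2017.

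\bibitem{combes2015} R.~Combes, M.~S. Talebi, A.~Proutiere and M.~Lelarge. Combinatorial bandits revisited. In \emph{NIPS}, 2015.

\bibitem{ccg} T.~Cuvelier, R.~Combes and E.~Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. In \emph{ALT}, PMLR 132:505--528, 2021. Numbering refers to arXiv:2102.07254.

\bibitem{aescb} T.~Cuvelier, R.~Combes and E.~Gourdin. Statistically efficient, polynomial-time algorithms for combinatorial semi-bandits. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 5(1), 2021.

\bibitem{garber2022} D.~Garber and B.~Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. arXiv:2202.04721, 2022.

\bibitem{graves1997} T.~L. Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 35(3):715--743, 1997.

\bibitem{kokan1967} A.~R. Kokan and S.~Khan. Optimum allocation in multivariate surveys: an analytical solution. \emph{J. Roy. Statist. Soc. B}, 29(1):115--125, 1967.

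\bibitem{neely2010} M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{polyak1967} B.~T. Polyak. A general method of solving extremum problems. \emph{Soviet Math. Doklady}, 8:593--597, 1967.

\bibitem{rothvoss2013} T.~Rothvo{\ss}. Some 0/1 polytopes need exponential size extended formulations. \emph{Math. Program.}, 142:255--268, 2013.

\bibitem{tzeng2023} R.-C. Tzeng, P.-A. Wang, A.~Proutiere and C.-J. Lu. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:tests}}

We scale the objectives below to make them integral. For (A), maximize $y^\top(\theta + p)$, which differs from $y^\top p - \Delta_y$ by a constant.

For (B), and each integer $s$ from $0$ to $\theta^\top x^\star$, compute an $\varepsilon$-solution $z^s$ of
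$$
\max\{x^\top v : x \in \cX,\ \theta^\top x \ge s\}.
$$
For $s = 0$ this is an instance of $P_{LM}$. If some $z^s$ satisfies $(z^s)^\top v > \Delta_{z^s}^2$, return it. Otherwise, for any $x \in \cX$, the choice $s = \theta^\top x$ gives $0 \le \Delta_{z^s} \le \Delta_x$, and so
$$
\varepsilon\, x^\top v \le (z^s)^\top v \le \Delta_{z^s}^2 \le \Delta_x^2. \eqno\square
$$

\subsection{Proof of Proposition~\ref{prop:time}}

A play lowers at least one counter, because $y^\top p > 0$. So does a tightening: by~\eqref{eq:star} we have $x^\top v > x^\top v^\star$, so some item $i \in \cI$ of $x$ has $v_i > v_i^\star \ge D^{-3}$. Neither move raises a counter.

The sum of the counters starts at most at $ND^2$. By~\eqref{eq:size}, the requests add at most $2kD^8N$ to it in total. Hence the counters never exceed $3kD^8N$, and there are at most $3kD^8N$ plays and tightenings, besides the $N$ requests. Each move takes at most $D+2$ oracle calls, with budget vector $\theta$ and objective $N(\theta+p)$ or $Nv$, and polynomially many operations on integers of $O(\log(kD))$ bits. \hfill $\square$

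\subsection{Proof of Proposition~\ref{prop:feasible}}

Let $v^1,\dots,v^N$ be the values of $v$ just before the $N$ requests, and fix $i \in \cI$. The price $p_i$ starts at $D$ and ends at most at $D$. So the plays remove from $Np_i$ at least as much as the requests add:
$$
\varepsilon k N\, w_i(\alpha) = \sum_{y \in \cX} y_i n_y \ge \sum_{t=1}^N \frac{k}{v_i^t}.
$$
The harmonic mean is at most the arithmetic mean, so $1/w_i(\alpha) \le \frac{\varepsilon}{N} \sum_{t} v_i^t$. By~\eqref{eq:cert}, for every $x \in \cX$,
$$
\sum_{i \in \cI} \frac{x_i}{w_i(\alpha)} \le \frac{1}{N} \sum_{t=1}^N \varepsilon\, x^\top v^t \le \Delta_x^2. \eqno\square
$$

\subsection{Proof of Proposition~\ref{prop:cost}}

Define the potential
$$
\Phi = \frac{N}{2} \sum_{i \in \cI} \left[ \Big(p_i + \frac{1}{2N}\Big)^2 + \Big(v_i - v_i^\star + \frac{1}{2N}\Big)^2 \right] \ge 0.
$$
Initially $v_i - v_i^\star \in [-D^2,0]$ by~\eqref{eq:star}, so $\Phi \le \frac{Nd}{2}\big(\frac{9}{4}D^2 + D^4\big) \le 2ND^5$. Expanding the squares, a move changes $\Phi$ by exactly
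\begin{equation}\label{eq:change}
\sum_{i \in \cI} \left[ a_i p_i + b_i (v_i - v_i^\star) + \frac{a_i(a_i+1) + b_i(b_i+1)}{2N} \right].
\end{equation}
The fraction vanishes for plays and tightenings, where $a_i,b_i \in \{0,-1\}$.

\medskip\noindent\emph{Play.} The change is $-y^\top p < -\Delta_y$.

\medskip\noindent\emph{Tighten.} We have $b_i = -x_i$, except possibly when $v_i = D^{-3}$. In that case $b_i = 0$ and $v_i \le v_i^\star$. In both cases $b_i(v_i - v_i^\star) \le x_i(v_i^\star - v_i)$. So the change is at most $x^\top v^\star - x^\top v$, which is negative by~\eqref{eq:star}.

\medskip\noindent\emph{Request.} By~\eqref{eq:size}, the fraction in~\eqref{eq:change} is at most $2k^2D^{14}/N = 2D^2$. Rounding $a_i$ up adds at most $p_i \le D$ to the first term, and rounding $b_i$ down adds at most $v_i^\star \le D^2$ to the second. So the summand for item $i$ is at most
$$
k p_i \left( \frac{1}{v_i} + \frac{v_i - v_i^\star}{v_i^2} \right) + 4D^2
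= k p_i \left( \frac{1}{v_i^\star} - \frac{(v_i - v_i^\star)^2}{v_i^2\, v_i^\star} \right) + 4D^2
\le \frac{k p_i}{v_i^\star} + 4D^2.
$$
By~\eqref{eq:cert},
$$
\sum_{i \in \cI} \frac{p_i}{v_i^\star} = \sum_{y \in \cX} \alpha_y^\star\, y^\top p \le \sum_{y \in \cX} \alpha_y^\star \Delta_y = C(\theta),
$$
so the change is at most $kC(\theta) + 4D^3$.

\medskip
There are $N$ requests, and the final potential is nonnegative. Summing over all moves gives
$$
\sum_{y \in \cX} n_y \Delta_y \le 2ND^5 + N\big(kC(\theta) + 4D^3\big) \le N\big(kC(\theta) + 6D^5\big).
$$
Dividing by $\varepsilon k N$, the cost of $\alpha$ is at most $C(\theta)/\varepsilon + 6D^5/(\varepsilon k) \le C(\theta)/\varepsilon + \delta$. \hfill $\square$

\end{document}
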